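# Critical probabilities for the Riemannian mean of a Kalman filter with intermittent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censi (2009) showed that the critical arrival probability of Kalman filtering with intermittent observations disappears if covariances are averaged with the Fisher metric: the Riemannian mean exists and is unique for every positive arrival probability. That result concerns Gaussians centered at zero, whereas the filter produces a Gaussian centered at a random estimate. This note shows that the result does not extend to the full posterior. The setting is that of stable systems with nonsingular process noise. For an explicit family with four states, the Riemannian mean of the posterior jumps at a critical arrival probability, which can be placed in any subinterval of $(0,1)$. In one instance, improving the channel makes the "average variance" of a state jump from arbitrarily small to arbitrarily large, although its posterior variance never exceeds one. Jumps comparable to the intrinsic standard deviation $D$ of the posterior, with $D$ arbitrarily large, occur on open sets of systems in every dimension $n\ge4$. Four is the smallest such dimension: for $n\le3$, the covariances of any two means are within distance $O(\sqrt{1+D})$.

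## I. Introduction

The Kalman filter summarizes its observations by a Gaussian distribution, described by an estimate $\hat x$ and a covariance $P$. When observations are lost at random, both are random, and one would like to describe what the filter knows "on average".

Sinopoli *et al.* [1] showed that, for an unstable system, $\mathbb E\{P\}$ is infinite below a critical arrival probability. Later work characterized this threshold [2], [3] and proved that $P$ has a stationary distribution on both sides of it [4]. Censi [5] argued that the threshold reflects a choice of coordinates. He proposed to regard the output of the filter as a point of the manifold of Gaussian distributions, and to average it with the Fisher metric. On the submanifold of centered Gaussians, he proved that this Riemannian mean exists for every positive arrival probability, if the system is controllable and observable and has a nonsingular state matrix. The mean is unique because the submanifold has nonpositive curvature [6]. Semi-Markov arrivals are treated in [7].

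As noted in [5], the filter really induces a distribution on the full manifold, with coordinates $(\hat x,P)$. Riemannian means on that manifold are used, for example, to fuse posteriors from several sensors [8]. Its geometry is harder: for $n\ge2$ some sectional curvatures are positive [9], and the distance is usually bounded or approximated [10], [11]. Positive curvature does not settle the question for a filter, however. The distribution being averaged is very special, since $P$ follows a Riccati recursion and $\hat x$ is Gaussian with a covariance determined by $P$.

The purpose of this note is to show that the Fisher metric has critical probabilities on the full manifold. They occur for stable systems, for which none of the means in [5] has one. Section II gives the example and its asymptotic phase diagram. Section III develops bounds on the distance, based on a construction of Eriksen [12] and Kobayashi [13]. Section IV proves that the example behaves as claimed, that its jumps survive perturbations, and that jumps of this order need four states.

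*Notation.* Matrices are real, $A^*$ is the transpose, $e_j$ is the $j$-th coordinate vector, and $|\cdot|$ is the Euclidean norm. The Gaussian with mean $m$ and covariance $S>0$ is $\mathcal N(m,S)$. We write $P\asymp P'$ if $K^{-1}P\le P'\le KP$ for a constant $K$. We write $\delta\succeq u$ (weak majorization) if, for every $j$, the sum of the $j$ largest $|\delta_i|$ is at least the sum of the $j$ largest $|u_i|$. This implies $|\delta|\ge|u|$. The letter $\zeta$ denotes a nonnegative random error, possibly different at each occurrence, whose second moment is bounded by a constant.

## II. Motivating example

Consider the system
$$x(k+1)=Ax(k)+B\omega(k),\qquad y(k)=Cx(k)+v(k),$$
where $x\in\mathbb R^n$ and $\omega,v$ are independent standard white Gaussian sequences. Each observation reaches the filter independently with probability $\gamma$, and the filter knows which ones arrived.

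Call the system *stable* if $A$ has spectral radius less than one and $Q=BB^*>0$. The state then has a stationary covariance $\Sigma$. The posterior covariance evolves by $h(P)=APA^*+Q$ at a loss, and by $g(P)=(h(P)^{-1}+C^*C)^{-1}$ at an arrival. In the stationary regime, conditionally on the arrivals,
$$x\sim\mathcal N(0,\Sigma),\qquad x-\hat x\sim\mathcal N(0,P),\tag{1}$$
and $\hat x$ is a centered Gaussian vector with covariance $\Sigma-P\ge0$.

Let $d$ be the distance induced by
$$ds^2=\tfrac12\,dm^*S^{-1}dm+\tfrac14\operatorname{Tr}\{(S^{-1}dS)^2\}.\tag{2}$$
This is half the Fisher metric; the factor does not affect means. Write $d(S,S')$ for the distance between centered Gaussians. By (2), it is at most the distance between any two Gaussians with covariances $S$ and $S'$. Define
$$F_\gamma(p)=\mathbb E\{d^2(p,\mathcal N(\hat x,P))\},\qquad D^2=\min_pF_\gamma(p).$$
A *Riemannian mean* is a Gaussian $p$ that attains the minimum. We call $\gamma$ *critical* if there is more than one mean. The *size of the jump* at $\gamma$ is the largest distance between the covariances of two means. By the triangle inequality, it cannot exceed $2D$.

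The example has a small parameter $\varepsilon>0$ and a fixed parameter $r\ge15$:
$$\begin{aligned}
x_j(k+1)&=\omega_j(k), && j=1,2,4,\\
x_3(k+1)&=x_1(k)+\varepsilon\,\omega_4(k)+\varepsilon^2\omega_3(k),\\
y_j(k)&=\varepsilon^{-r}x_j(k)+v_j(k), && j=1,2,3.
\end{aligned}\tag{3}$$
Thus $x_3$ is a delayed copy of $x_1$, slightly contaminated by the unmeasured state $x_4$.

Put $L=\log(1/\varepsilon)$ and $w=\gamma(1-\gamma)$. With $(\kappa_1,\lambda_1)=(2,0)$ and $(\kappa_2,\lambda_2)=(1,3)$, define for $i=1,2$
$$\sigma_i=\frac{r\gamma-\kappa_iw}{3},\qquad \tau_i=\gamma^2-\lambda_iw,\qquad S_i=\operatorname{diag}(\varepsilon^{2\sigma_i}I_3,\ \varepsilon^{2\tau_i}).$$
Finally, let
$$q(\gamma)=7\gamma^2-(4+r/3)\gamma+3 .$$

**Proposition 1.** *Fix $r\ge15$ and a compact interval $J\subset(0,1)$. For system (3), with $\varepsilon$ small enough and $\gamma\in J$, the following hold with constants that depend only on $r$ and $J$.*

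1. *The covariance $S$ of every Riemannian mean satisfies $d(S,S_i)=O(\sqrt L)$ for $i=1$ or for $i=2$. Call $i$ the type of the mean.*
2. *There is a constant $K$ such that all means have type 1 if $q(\gamma)>K/L$, and type 2 if $q(\gamma)<-K/L$.*
3. *Let $\gamma_0$ be a simple root of $q$ in the interior of $J$. There is a critical probability $\gamma_\varepsilon=\gamma_0+O(1/L)$ at which both types occur. Near $\gamma_0$, all means have one type for $\gamma<\gamma_\varepsilon$ and the other type for $\gamma>\gamma_\varepsilon$. The jump has size*
$$\sqrt{28/3}\;\gamma_0(1-\gamma_0)\,L+O(\sqrt L),$$
*and $D$ is also of order $L$.*

For $r=33/2$ the roots of $q$ are $1/2$ and $6/7$. The variance that a mean assigns to $x_4$ is then
$$S_{44}=\begin{cases}\varepsilon^{2\gamma^2+o(1)}, & \gamma\in(0,\tfrac12)\cup(\tfrac67,1),\\[2pt] \varepsilon^{2\gamma(4\gamma-3)+o(1)}, & \gamma\in(\tfrac12,\tfrac67).\end{cases}$$
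As the channel *improves* through the first critical probability, this variance jumps from about $\sqrt\varepsilon$ to about $1/\varepsilon$. Yet $P_{44}\le1$ for every sequence of arrivals.

The cause is a competition between two routes to the posterior that follows an arrival and then a loss. To displace the mean of $x_3$, one route inflates the variance of $x_3$ directly. The other exploits the correlation of $x_3$ with $x_4$, and is cheaper if the variance of $x_4$ is already large. Each route creates its own well in $F_\gamma$. The proof, in Section IV-A, must rule out all other routes and all other candidate means.

## III. Distances between Gaussians with different means

### A. Elementary bounds

The metric (2) is invariant under affine maps of $\mathbb R^n$. On product distributions it restricts to the product metric. For $n=1$ it is the hyperbolic metric:
$$\cosh d\big(\mathcal N(m,s^2),\mathcal N(m+\mu,t^2)\big)=\frac{\mu^2/2+s^2+t^2}{2st}.\tag{4}$$
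Let $s=e^{-a}$ and $t=e^{-b}$ with $b\ge0$. Then (4) gives
$$d\ge|a|+b-2\log_+\frac2{|\mu|},\qquad\text{and}\qquad d\le a+b+\log(2+\mu^2/2)\ \text{ if }a\ge0.\tag{5}$$
If $\mu$ is Gaussian with variance bounded below, the error in the lower bound is a $\zeta$, uniformly in the mean of $\mu$. This is why our lower bounds will hold for every location $m$ of a candidate mean.

Translating at fixed covariance and using (1), we also have
$$d\big(\mathcal N(\hat x,P),\mathcal N(x,P)\big)\le|P^{-1/2}(x-\hat x)|=\zeta .\tag{6}$$
So $\hat x$ can be replaced by $x$, which is independent of the arrivals.

**Lemma 1.** *Let $S=\operatorname{diag}(e^{-2a_j})$ and $P=\operatorname{diag}(e^{-2b_j})$, where $a_1=\max_ja_j\ge0$ and $b_1=\max_jb_j\ge0$. Let $\mu$ be centered Gaussian with covariance $\asymp I$. Then*
$$d\big(\mathcal N(0,S),\mathcal N(\mu,P)\big)\le|(a_1+b_1,\ a_2-b_2,\dots,a_n-b_n)|+\zeta .$$

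*Proof.* Apply the shear $x_j\mapsto x_j-(\mu_j/\mu_1)x_1$, $j\ge2$, which sends $\mu$ to $\mu_1e_1$. In coordinates that whiten $S$, its coefficients are $-e^{a_j-a_1}\mu_j/\mu_1$. Hence it moves $S$ by $O(\log(2+|\mu|/|\mu_1|))=\zeta$, and the same holds for $P$. We may therefore assume $\mu=\mu_1e_1$. Now use the product metric, with (5) for the first coordinate. ∎

### B. Lower bounds

Let $p=\mathcal N(m,RR^*)$ and $p'=\mathcal N(m+\mu,TT^*)$. For any matrix $W$ with $W+W^*=\mu\mu^*$, define
$$G=\begin{pmatrix}R^{-1}T&R^{-1}\mu&R^{-1}WT^{-*}\\0&1&\mu^*T^{-*}\\0&0&R^*T^{-*}\end{pmatrix}.$$
This matrix preserves the quadratic form $2u^*u''-(u')^2$ on $\mathbb R^n\times\mathbb R\times\mathbb R^n$. The matrix of the form is orthogonal, so $G$ and $G^{-1}$ have the same singular values. We write them as $e^{\pm\delta_1},\dots,e^{\pm\delta_n},1$, with $\delta_1\ge\dots\ge\delta_n\ge0$.

The vector $\delta$ does not depend on the choice of the factors $R,T$. It is also unchanged by a change of coordinates $x\mapsto Mx$, $W\mapsto MWM^*$. For $n=1$, comparing $\operatorname{Tr}(GG^*)$ with (4) gives $\delta_1=d(p,p')$.

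The next lemma is a form of the Riemannian submersion in [12], [13]. We include a proof in our normalization.

**Lemma 2.** *There is a choice of $W$ for which $|\delta|\le d(p,p')$.*

*Proof.* The manifold is homogeneous, hence complete. Let $(m(t),S(t))$ be a shortest path from $p$ to $p'$, translated so that $m(0)=0$. Put $W(t)=\int_0^tm\,dm^*$, so that $W+W^*=mm^*$, and let
$$N=\begin{pmatrix}I&m&W\\0&1&m^*\\0&0&I\end{pmatrix},\qquad \Gamma=N\operatorname{diag}(S,1,S^{-1})N^* .$$
The only nonzero blocks of $N^{-1}dN$ are $dm$ and $dm^*$, just above the diagonal. Therefore
$$\tfrac14\operatorname{Tr}\{(\Gamma^{-1}d\Gamma)^2\}=\tfrac12\operatorname{Tr}\{(S^{-1}dS)^2\}+dm^*S^{-1}dm=2\,ds^2 .$$
So the curve $\Gamma$ has length $\sqrt2\,d(p,p')$ in the positive definite cone. The relative eigenvalues of its endpoints are the squared singular values of $G$, so the distance between the endpoints is $\sqrt2\,|\delta|$. ∎

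**Lemma 3.** *Fix $W$ and $0\le k\le n$. Let $s_j$ and $t_j$ be the conditional standard deviations of $x_j$ given $x_1,\dots,x_{j-1}$ under $p$ and $p'$. Let $\delta'$ be the vector associated with the marginals on the first $k$ coordinates and the leading $k\times k$ block of $W$. Then*
$$\delta\succeq\big(\delta',\ \log(t_{k+1}/s_{k+1}),\dots,\log(t_n/s_n)\big).$$

*Proof.* Take $R,T$ lower triangular, with diagonals $(s_j)$ and $(t_j)$. Order the coordinates as
$$u_n,\dots,u_{k+1};\quad (u_1,\dots,u_k,u',u''_1,\dots,u''_k);\quad u''_{k+1},\dots,u''_n .$$
Then $G$ is block upper triangular. Its diagonal blocks are the scalars $(t_j/s_j)^{\pm1}$ for $j>k$, and the matrix $G$ of the marginals.

The product of the $j$ largest singular values is the norm of the $j$-th exterior power. That power is again block triangular, so its norm does not increase when $G$ is replaced by its block diagonal part. Taking logarithms gives the claim. ∎

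### C. Existence, continuity and padding

For a stable system, $P$ lies in the compact invariant set $(Q^{-1}+C^*C)^{-1}\le P\le\Sigma$. Hence $F_\gamma$ is finite and tends to infinity at infinity, uniformly in $\gamma$. Means therefore exist, and they lie in a compact set.

Choose $c\in(0,1)$ with $Q\ge c\Sigma$. If $P\le(1+t)P'$ in the invariant set, with $t\ge0$, then
$$h(P)\le(1+t)h(P')-tQ\le(1+(1-c)t)\,h(P'),$$
and the same final bound holds for $g$. Thus the stationary $P$ is a uniform limit of functions of finitely many arrivals. We can represent $\hat x$ in distribution as $(\Sigma-P)^{1/2}\xi$, with $\xi$ standard Gaussian and independent of the arrivals. It follows that $F_\gamma(p)$ is jointly continuous in $(\gamma,p)$. In particular, limits of means are means.

Finally, one can *pad* a system by adding independent, white, unmeasured states. The posterior is then multiplied by a fixed factor $\mathcal N(0,I)$. Taking marginals does not increase Fisher distances, and neither does multiplying by a fixed factor. So padding preserves $D$, padded means are means, and marginals of means of the padded system are means of the original one.

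## IV. The Riemannian mean in different dimensions

### A. Dimension four

*Proof of Proposition 1.*

**The four posteriors.** Here $h(P)=Q+P_{1,1}\,e_3e_3^*$. The entry $P_{1,1}$ equals $1$ after a loss and $\varepsilon^{2r}/(1+\varepsilon^{2r})$ after an arrival. So $P$ depends only on the last two arrivals. We label the cases by two bits, the most recent first.

Put $z_1=x_3$ and $z_2=x_3-\varepsilon x_4$. In case 01, the variables $x_1,x_2,z_2,x_4$ are independent under the posterior, with standard deviations of order $1,1,\varepsilon^2,1$. Since $z_1=z_2+\varepsilon x_4$,
$$\operatorname{cov}(z_2,x_4)\asymp\operatorname{diag}(\varepsilon^4,1),\qquad \operatorname{cov}(z_1,z_2)\asymp\operatorname{diag}(\varepsilon^2,\varepsilon^4).\tag{7}$$
In case 00 the posterior is $\mathcal N(0,\Sigma)$, with $\Sigma\asymp I$. Adding $C^*C$ to these two information matrices gives the remaining cases. The table also defines a cost for each case and each $i\in\{1,2\}$.

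| case | probability | $P$, up to $\asymp$ | cost |
|---|---|---|---|
| 00 | $(1-\gamma)^2$ | $I$ | $c_{00}=3\sigma^2+\tau^2$ |
| 01 | $w$ | see (7) | $c_{01}=2\sigma^2+(\sigma+\kappa_i)^2+(\tau+\lambda_i)^2$ |
| 10 | $w$ | $\operatorname{diag}(\varepsilon^{2r}I_3,1)$ | $c_{10}=(r+\sigma)^2+2(r-\sigma)^2+\tau^2$ |
| 11 | $\gamma^2$ | $\operatorname{diag}(\varepsilon^{2r}I_3,\varepsilon^2)$ | $c_{11}=(r+\sigma)^2+2(r-\sigma)^2+(\tau-1)^2$ |

The average cost is $3(\sigma-\sigma_i)^2+(\tau-\tau_i)^2+f_i$, where
$$f_i=3\gamma r^2+\gamma^2+w(\kappa_i^2+\lambda_i^2)-3\sigma_i^2-\tau_i^2 .$$
Direct computation gives
$$f_2-f_1=2wq,\qquad \sigma_2-3(\tau_2+1)=\tfrac{14}3w-q.\tag{8}$$
We will also use
$$\sigma_i>0,\qquad \tau_1\ge0,\qquad \tau_2>-1,\qquad \sigma_i-\tau_i\ge\gamma(r/3-1)\ge4\gamma .$$
From now on, $(\sigma,\tau,\kappa,\lambda)$ stands for $(\sigma_i,\tau_i,\kappa_i,\lambda_i)$.

**Upper bound.** We claim that
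$$F_\gamma(\mathcal N(0,S_i))\le L^2f_i+O(L),\tag{9}$$
always for $i=1$, and for $i=2$ when $q\le0$. It suffices to bound the distance in each case by $L\sqrt{\text{cost}}+\zeta$. Case 00 is immediate, and cases 10 and 11 follow from (6) and Lemma 1.

In case 01 we have $\hat x=\hat x_3e_3$. The coordinates $x_1,x_2$ contribute $2\sigma^2L^2$ to the squared distance, and it remains to treat the plane $(x_3,x_4)$.

For $i=1$, put $\tau'=2\tau/(\sigma+2)\ge0$. Move from $\operatorname{diag}(\varepsilon^{2\sigma},\varepsilon^{2\tau})$ to $S'=\operatorname{diag}(1,\varepsilon^{2\tau'})$, translate by $\hat x_3$, and then move to the posterior covariance. In the coordinates $(z_2,x_4)$ we still have $S'\asymp\operatorname{diag}(1,\varepsilon^{2\tau'})$. By (7), the length is at most
$$L|(\sigma,\tau-\tau')|+L|(2,\tau')|+\zeta=L|(\sigma+2,\tau)|+\zeta .$$

For $i=2$ and $q\le0$, identity (8) gives $\sigma>\tau+1>0$. Hence, under $S_2$, we have $\operatorname{cov}(z_1,z_2)\asymp\operatorname{diag}(\varepsilon^{2\sigma},\varepsilon^{2\tau+2})$. Apply (5) to $z_1$ and $z_2$ separately, using (7). The distance is at most $L|(\sigma+1,\tau+3)|+\zeta$. This proves (9), and with it $D^2\le L^2\min_if_i+O(L)$.

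**Lower bound.** Let $p=\mathcal N(m,S)$ be any point within distance $O(L)$ of $\mathcal N(0,I)$. By (9) and the triangle inequality, this includes all means. Describe $S$ by the following standard deviations:

- $\varepsilon^{\alpha_1}\le\varepsilon^{\alpha_2}\le\varepsilon^{\alpha_3}$ along the principal axes of the marginal on $(x_1,x_2,x_3)$;
- $\varepsilon^a$ for $x_3$;
- $\varepsilon^b$ for $x_4$, $\varepsilon^c$ for $x_4$ given $x_3$, and $\varepsilon^t$ for $x_4$ given $x_1,x_2,x_3$.

All these exponents are $O(1)$, and they satisfy $a\ge\alpha_3$ and $b\le c\le t$. Also $\det S=\varepsilon^{2H}$, where $H=\alpha_1+\alpha_2+\alpha_3+t$. For either value of $i$, put
$$u=(\alpha_1-\sigma,\ \alpha_2-\sigma,\ \alpha_3-\sigma,\ t-\tau),\qquad U=u_1+u_2+u_3 .$$

By (6), at a cost $\zeta$ in distance we may center each posterior at $x$ and replace its covariance by the equivalent diagonal matrix above. In case 01 we use the coordinates $(z_1,z_2,x_1,x_2)$. Let $\ell$ be the squared distance from $p$, divided by $L^2$, and let $\gtrsim$ denote an inequality up to an error $\zeta/L$. We choose $W$ as in Lemma 2, and use repeatedly the tangent inequality
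$$|\xi|^2\ge2\langle\xi,\xi'\rangle-|\xi'|^2.\tag{10}$$

*Cases $1j$, for $j=0,1$.* Order the coordinates as the three principal axes, followed by $x_4$. Lemma 3 with $k=1$ and (5) give
$$\begin{aligned}\ell_{1j}&\gtrsim(r+\alpha_1)^2+(r-\alpha_2)^2+(r-\alpha_3)^2+(t-j)^2\\&=c_{1j}+2\sigma U+2r(u_1-u_2-u_3)+2(\tau-j)u_4+|u|^2 .\end{aligned}\tag{11}$$

*Case 00.* Put $x_4$ first. The exponents of the conditional standard deviations are $b$ and three numbers with sum $H-b$. Lemma 3 with $k=0$, and (10) with $\xi'=(\tau,\sigma,\sigma,\sigma)$, give
$$\ell_{00}\gtrsim c_{00}+2\sigma U+2\tau u_4+2(\sigma-\tau)(t-b).\tag{12}$$
Both (11) and (12) hold for each value of $i$.

*Case 01.* Apply Lemma 3 with $k=2$. Let $L(\theta_1,\theta_2)$ be the vector $\delta'$ of the plane $(z_1,z_2)$. The other two exponents have sum $H-a-c$, so
$$\ell_{01}\ge\theta_1^2+\theta_2^2+2\sigma(H-a-c)-2\sigma^2 .\tag{13}$$
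In this plane, $S$ has determinant $\varepsilon^{2(a+c+1)}$ and $T=\operatorname{diag}(\varepsilon,\varepsilon^2)$. Apply Lemma 3 and (5) within the plane, once with $z_1$ first and once with $z_2$ first. This gives
$$\theta_1\gtrsim a+1,\qquad \theta_1+\theta_2\gtrsim a+c+2 .$$

The two routes now appear as two alternatives for $W$. Let $(\mu_1,\mu_2)$ be the displacement of the means in the plane, and put $\rho=\min(\mu_1^2,\mu_2^2)/4$, so that $\log_+(1/\rho)=\zeta$. The $2\times2$ block of $W$ satisfies
$$W_{22}=\mu_2^2/2,\qquad \det W=(\mu_1\mu_2/2-W_{12})^2 .$$
The upper right corner of $G$ gives, for every $\xi\ne0$,
$$e^{L\theta_1}\ge\frac{|\xi^*We_2|}{\varepsilon^2\sqrt{\xi^*S\xi}},\qquad e^{L(\theta_1+\theta_2)}\ge\frac{|\det W|}{\varepsilon^{a+c+4}} .$$

- If $|W_{12}|\ge\rho$, take $\xi=e_1$ to get $\theta_1\gtrsim a+2$. Set $i=1$.
- Otherwise $|W_{12}-W_{22}|\ge\rho$ and $\det W\ge\rho^2$. Take $\xi=e_1-e_2$, which corresponds to $z_1-z_2=\varepsilon x_4$. Then $\theta_1\gtrsim b+3$ and $\theta_1+\theta_2\gtrsim a+c+4$. Set $i=2$.

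In both alternatives, $\theta_1\gtrsim a+\kappa$ and $\theta_1+\theta_2\gtrsim a+c+\kappa+\lambda$. Let $X=\sigma+\kappa$ and $Y=\tau+\lambda$, which are nonnegative. The case $Y>X$ is possible only for $i=2$, where we also have $\theta_1\gtrsim b+\lambda$. Pairing the larger of $X,Y$ with $\theta_1$ gives
$$\max(X,Y)\,\theta_1+\min(X,Y)\,\theta_2\gtrsim X(a+\kappa)+Y(c+\lambda)-(Y-X)_+(c-b).$$
Insert this in (13), using (10):
$$\begin{aligned}\ell_{01}&\gtrsim c_{01}+2\sigma U+2\kappa(a-\sigma)+2Yu_4+2(\sigma-Y)(t-c)-2(Y-X)_+(c-b)\\&\ge c_{01}+2\sigma U+2\kappa u_3+2(\tau+\lambda)u_4-2(\tau+\lambda-\sigma)_+(t-b).\end{aligned}\tag{14}$$
The alternative that holds may depend on $x$, but the two right-hand sides do not. So $\mathbb E\{\ell_{01}\}$ is at least the smaller of them, minus $O(1/L)$.

*Averaging the cases.* Combine (11), (12) and (14) with their probabilities. The coefficient of $u_4$ is $2(\tau+w\lambda-\gamma^2)=0$. Since $3\sigma=r\gamma-\kappa w$, the terms linear in $u_1,u_2,u_3$ add up to
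$$2\sigma(u_1+u_2-2u_3)+2r\gamma(u_1-u_2)\ge0 .$$
Since $\sigma-\tau\ge4\gamma$, the coefficient of $t-b$ is
$$2(1-\gamma)\min\{(1-\gamma)(\sigma-\tau),\ \sigma-\tau-\gamma\lambda\}\ge2\gamma(1-\gamma)^2 .$$
Writing $u^{(i)}$ to show the dependence on $i$, we obtain
$$\frac{F_\gamma(p)}{L^2}\ge\min_{i=1,2}\Big\{f_i+\gamma|u^{(i)}|^2+2\gamma(1-\gamma)^2(t-b)\Big\}-O(1/L).\tag{15}$$

**Parts 1 and 2.** Under $S$, the squared multiple correlation of $x_4$ with $(x_1,x_2,x_3)$ is $1-\varepsilon^{2(t-b)}$. So $S$ is within $L(t-b)+O(1)$ of its block diagonal part, and
$$d(S,S_i)\le L\big(|u^{(i)}|+2(t-b)\big)+O(1).\tag{16}$$
If $p$ is a mean, then (9) and (15) show that, for some $i$, the quantities $f_i-\min(f_1,f_2)$, $|u^{(i)}|^2$ and $t-b$ are all $O(1/L)$. With (8) and (16), this proves parts 1 and 2. It also gives $D^2=L^2\min_if_i+O(L)$, where $f_i\ge\gamma r^2$ by the table.

**Part 3.** By part 2, it suffices to consider a window $\gamma=\gamma_0+O(1/L)$. Let $p$ be a mean of type $i$ at such a $\gamma$.

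We have $d(S_1,S_2)=\sqrt{28/3}\,wL$ and $f_1(\gamma_0)=f_2(\gamma_0)$. Hence, by (16), the minimum in (15) for this $p$ is attained at $i$ for all probabilities $\gamma'$ in a small fixed neighborhood of $\gamma_0$. On that neighborhood, the function
$$\psi(\gamma')=F_{\gamma'}(p)/L^2-f_i(\gamma')$$
is at least $-O(1/L)$, and $\psi(\gamma)=O(1/L)$. Its second derivative is bounded, because $F_{\gamma'}(p)$ is a quadratic polynomial in $\gamma'$ with coefficients $O(L^2)$. Taylor's formula gives $\psi'(\gamma)=O(L^{-1/2})$. Thus, throughout the window, $F_{\gamma'}(p)$ has derivative $L^2(f_i'(\gamma_0)+o(1))$. Since the root is simple, $f_1'(\gamma_0)\ne f_2'(\gamma_0)$.

Suppose that $p,p'$ are means of different types at $\gamma<\gamma'$ in the window. The difference $F(p')-F(p)$ is nonnegative at $\gamma$ and nonpositive at $\gamma'$. So $p'$ must have the type with the smaller value of $f_i'(\gamma_0)$. The type therefore changes at most once, and by part 2 it does change. Limits of means are means, so both types occur at the point of change. The size of the jump follows from part 1. ∎

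### B. Higher dimensions and perturbations

System (3) has a singular state matrix and is not observable. The next result shows that neither feature causes the jump.

**Proposition 2.** *Let $n\ge4$, and let $J\subset(0,1)$ be an open interval. There is $c>0$ such that, for every $D_0$, there is a nonempty open set of stable systems $(A,B,C)$, with $n$ states and three outputs, that have the following properties.*

1. *Some $\gamma\in J$ is critical, with $D\ge D_0$ and a jump of size at least $cD$.*
2. *No choice of Riemannian means is continuous on $J$.*

*The set contains systems with $A$ nonsingular, $(A,B)$ controllable and $(A,C)$ observable.*

*Proof.* Choose $\gamma_0\in J$ different from $\sqrt{3/7}$, and set
$$r=3(7\gamma_0+3/\gamma_0-4)\ge6\sqrt{21}-12>15 .$$
Then $\gamma_0$ is a simple root of $q$. Take a short closed interval $J'\subset J$ around $\gamma_0$, fix a small $\varepsilon$, and pad system (3) to dimension $n$.

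By Proposition 1, the pairs $(\gamma,\text{mean})$ with $\gamma\in J'$ form two compact sets, one for each type. Their covariances are separated by a fixed positive multiple of $L$, while $D$ is of order $L$. At each endpoint of $J'$ only one type occurs, and the two endpoint types differ.

Now perturb $(A,B,C)$. For the unperturbed system, each composition of two maps from $\{g,h\}$ is constant. The covariances stay in a bounded set, so the perturbed $P$ converges to the unperturbed $P$, uniformly over all arrival sequences, as the perturbation tends to zero. Couple the estimates as $(\Sigma-P)^{1/2}\xi$. The triangle inequality then shows that $\sqrt{F_\gamma(p)}$ converges uniformly in $(\gamma,p)$.

For small perturbations, all pairs $(\gamma,\text{mean})$ therefore lie in small neighborhoods of the two compact sets, and the endpoints keep their types. This proves property 2. The values of $\gamma$ at which each type occurs form two nonempty closed sets that cover $J'$. They must intersect, which proves property 1.

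Finally, nonsingularity, controllability and observability hold on a dense set of systems. ∎

### C. Dimension at most three

Let $e^{-2b_1}\le\dots\le e^{-2b_n}\le1$ be the eigenvalues of $\Sigma^{-1}P$. For $n\le3$, put $b_j=0$ for $j>n$ and define
$$s_*=\max\big\{0,\ \tfrac13\mathbb E\{b_2+b_3-b_1\}\big\}.$$
In particular, $s_*=0$ when $n\le2$.

**Proposition 3.** *There is an absolute constant $K$ with the following property. For every stable system with $n\le3$ and every $\gamma$, the covariance $S$ of every Riemannian mean satisfies*
$$d(S,e^{-2s_*}\Sigma)\le K\sqrt{1+D}.$$
*Hence every jump has size at most $2K\sqrt{1+D}$. For $n=1$ the mean is unique.*

*Proof.* The last statement follows from the negative curvature of the hyperbolic plane [6], [14]. For the rest, pad the system to $n=3$ and choose coordinates in which $\Sigma=I$. For $s\ge0$ put
$$\eta(s)=(b_1+s,\ b_2-s,\ b_3-s),\qquad \varphi(s)=\mathbb E\{|\eta(s)|^2\}.$$
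Then $\varphi(s)\ge\varphi(s_*)+3(s-s_*)^2$. Applying (6) and Lemma 1 to $\mathcal N(0,e^{-2s_*}I)$, in the principal axes of $P$, gives
$$D\le\sqrt{\varphi(s_*)}+O(1).\tag{17}$$

Let $p=\mathcal N(m,S)$, where $S$ has eigenvalues $e^{-2a_j}$ with $a_1\ge a_2\ge a_3$. Put $s=\max(a_3,0)$ and $\Delta=\max_j|a_j-s|$. Take $\delta$ from Lemma 2 for the pair $p$, $\mathcal N(x,P)$. We use three orthonormal bases:

1. the principal axes of $P$, in order of increasing variance;
2. the same basis, with its first two vectors rotated to diagonalize the corresponding block of $S$, smaller variance first;
3. the principal axes of $S$, in order of increasing variance.

Under $S$, let $e^{-a'}$ be the standard deviation of the first coordinate in basis 1. Let $e^{-\alpha_1},e^{-\alpha_2},e^{-\beta}$ be the successive conditional standard deviations in basis 2. Eigenvalue interlacing gives
$$a_3\le\alpha_2\le a'\le\alpha_1,\qquad \alpha_1\ge a_2,\qquad \beta\ge a_3,$$
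and computing $\det S$ gives $\alpha_1+\alpha_2+\beta=a_1+a_2+a_3$.

The bases are independent of $x$. Apply Lemma 3 with $k=1$, together with (5), in each of them. After increasing $\delta_1$ by a single error $\zeta$, we have
$$\begin{aligned}
\delta_1&\ge b_1+|a'| &&\text{(basis 1)},\\
\delta_1+\delta_2&\ge b_1+b_2+\alpha_1-\alpha_2 &&\text{(basis 2)},\\
\delta_1+\delta_2&\ge b_1-b_3+a'+\beta &&\text{(basis 1)},\\
\delta_1+\delta_2+\delta_3&\ge b_1+b_2+b_3+a_1-a_2-a_3 &&\text{(basis 3)},\\
\delta_1+\delta_2+\delta_3&\ge b_1+b_2-b_3+\alpha_1-\alpha_2+\beta &&\text{(basis 2)},\\
\delta_1+\delta_2+\delta_3&\ge b_1-b_2-b_3+a_1+a_2+a_3 &&\text{(basis 1)}.
\end{aligned}$$

Let $\eta^\downarrow$ list the absolute values of the entries of $\eta(s)$ in decreasing order. Its first two partial sums are $b_1+s$ and $\max\{b_1+b_2,\ b_1-b_3+2s\}$. Put $E_k=\sum_{j\le k}(\delta_j-\eta_j^\downarrow)$. There are two cases.

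*If $s\le b_3$,* then
$$E_1\ge|a'|-s,\qquad E_2\ge\alpha_1-\alpha_2,\qquad E_3\ge(a_1-a_2)+(s-a_3).$$
All three bounds are nonnegative. Their sum is at least $a_1-a_3$ and at least $s-a_3$, hence at least $\Delta$.

*If $s>b_3$,* then $s=a_3$, $E_1\ge\alpha_2-s\ge0$ and $E_2\ge0$. Moreover,
$$E_3\ge\begin{cases}\alpha_1-\alpha_2+\beta-s,& s\le b_2,\\ a_1+a_2+a_3-3s,& s>b_2.\end{cases}$$
Thus $E_3\ge0$ and $2E_1+E_3\ge a_1+a_2+a_3-3s\ge\Delta$.

In both cases, all $E_k$ are nonnegative and one of them is at least $\Delta/3$. Summation by parts gives $\langle\eta^\downarrow,\delta-\eta^\downarrow\rangle\ge0$, and so
$$|\delta|^2\ge|\eta(s)|^2+|\delta-\eta^\downarrow|^2\ge|\eta(s)|^2+\Delta^2/27 .$$
Taking expectations,
$$\sqrt{F_\gamma(p)}+O(1)\ge\big(\varphi(s_*)+3(s-s_*)^2+\Delta^2/27\big)^{1/2}.$$
If $p$ is a mean, comparison with (17) gives $(s-s_*)^2+\Delta^2=O(1+D)$. This is the claim, since $d(S,e^{-2s_*}I)^2=\sum_j(a_j-s_*)^2$. ∎

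**Remark 1.** The large jumps come from the spread of the estimate. Suppose that one averages $\mathcal N(\hat x-x,P)$ instead, with minimal risk $D^2$. Let $M$ be the mean covariance of [5], with risk $D_0^2$. The variance inequality in nonpositive curvature [14] states that $\mathbb E\{d^2(S,P)\}\ge D_0^2+d^2(S,M)$. As in (6), $D\le D_0+\sqrt n$. Hence the covariance of every mean satisfies $d^2(S,M)\le D^2-D_0^2\le2\sqrt n\,D$, in any dimension.

## V. Conclusions

> *Natura non facit saltus.* [Nature does not make jumps.]
>
> Carl Linnaeus, *Philosophia Botanica* (1751)

For system (3), the distribution of the posterior is a polynomial in the arrival probability. The jumps are produced entirely by the way it is averaged. This supports the view in [5] that a critical probability can be a property of the chosen mean, and it shows that the Fisher metric is subject to the same objection.

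The restriction to centered Gaussians in [5] is therefore essential. On the full manifold, uniqueness and continuity hold for stable scalar systems. With two or three states, the covariance of the mean is still determined up to $O(\sqrt{1+D})$. From four states on, it can jump by a fixed fraction of $D$, the largest possible order, even for controllable and observable systems with a nonsingular state matrix. This note does not decide whether smaller jumps occur with two or three states.

## References

[1] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Automatic Control*, vol. 49, pp. 1453–1464, 2004.

[2] Y. Mo and B. Sinopoli, "Kalman filtering with intermittent observations: Tail distribution and critical value," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[3] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," arXiv:1308.6107, 2013.

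[4] S. Kar, B. Sinopoli, and J. M. F. Moura, "Kalman filtering with intermittent observations: Weak convergence to a stationary distribution," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[5] A. Censi, "Geometric remarks on Kalman filtering with intermittent observations," arXiv:0906.1637, 2009.

[6] H. Karcher, "Riemannian center of mass and mollifier smoothing," *Comm. Pure Appl. Math.*, vol. 30, pp. 509–541, 1977.

[7] A. Censi, "Kalman filtering with intermittent observations: Convergence for semi-Markov chains and an intrinsic performance measure," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[8] M. Tang, Y. Rong, J. Zhou, and X. R. Li, "Information geometric approach to multisensor estimation fusion," *IEEE Trans. Signal Processing*, vol. 67, 2019.

[9] L. T. Skovgaard, "A Riemannian geometry of the multivariate normal model," *Scand. J. Statist.*, vol. 11, pp. 211–223, 1984.

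[10] J. Pinele, J. E. Strapasson, and S. I. R. Costa, "The Fisher–Rao distance between multivariate normal distributions: Special cases, bounds and applications," *Entropy*, vol. 22, 404, 2020.

[11] F. Nielsen, "Fisher-Rao distance and pullback SPD cone distances between multivariate normal distributions," arXiv:2307.10644, 2023.

[12] P. S. Eriksen, "Geodesics connected with the Fisher metric on the multivariate normal manifold," in *Geometrization of Statistical Theory*, Lancaster, pp. 225–229, 1987.

[13] S. Kobayashi, "Geodesics of multivariate normal distributions and a Toda lattice type Lax pair," arXiv:2304.12575, 2023.

[14] K.-T. Sturm, "Probability measures on metric spaces of nonpositive curvature," *Contemporary Mathematics*, vol. 338, pp. 357–390, 2003.
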